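# Adaptive Coding on Countable Alphabets: Tail Classes and the Cube-Root Cost of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive codes for memoryless sources on the integers are usually assessed on envelope classes, which bound the probability of each letter. The analysis of the ETAC-code of Boucheron, Gassiat and Ohannessian needs less: it only uses a bound on the tail function of the source. We ask what adaptivity costs when such a tail bound is the only assumption.

We construct one code that is asymptotically minimax, with constant one, on every class of memoryless sources that is closed downward in stochastic order. No regularity is required. If the class has minimax redundancy $R$, the code loses $O(\sqrt R\log R)$, uniformly in the class and in the message length, and the exponent $1/2$ cannot be lowered. For heavy max-stable tails we find the exact order of the loss. The minimax redundancy is then of the order of the ETAC threshold $m_n$, and the cost of adaptivity is of order $m_n^{1/3}$. This cost must be paid even if the tail is known up to asymptotic equivalence.

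## I. Introduction

We consider the lossless coding of $n$ independent letters drawn from a distribution $P$ on $\mathbb N=\{0,1,\dots\}$, called the *source*. Its tail function is $\overline P(k)=P\{k+1,k+2,\dots\}$. The number of occurrences of letter $j$ is $N_j$, and $N=(N_j)_{j\ge1}$. Logarithms are natural. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are universal, except in statements about a fixed Fréchet distribution $F$, where they may depend on $F$.

### A. Universal source coding

A code is identified with a probability $Q_n$ on $\mathbb N^n$. Its maximal redundancy over a class $\Lambda$ of sources, and the minimax redundancy of the class, are
$$R^+(Q_n,\Lambda)=\sup_{P\in\Lambda}D(P^n,Q_n),\qquad R_n^+(\Lambda)=\inf_{Q_n}R^+(Q_n,\Lambda).$$
If $P$ is random, then $\mathbb E D(P^n,Q_n)\ge I(P;N)$ for every $Q_n$. All our lower bounds start from this inequality.

### B. Adaptive source coding

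A sequence of codes is *adaptive* over a collection of classes if $R^+(Q_n,\Lambda)\sim R_n^+(\Lambda)$ for each of them. We study a finer quantity, the *cost of adaptivity*
$$\mathrm{Cost}(Q_n,\Lambda)=R^+(Q_n,\Lambda)-R_n^+(\Lambda).$$

### C. Contributions and organization of the paper

Envelope classes $\Lambda(f)=\{P:P(j)\le f(j)\text{ for all }j\}$ were introduced in [2]. Adaptivity was established for exponential envelopes in [3], and for envelopes with non-decreasing hazard rate in [4]. Boucheron, Gassiat and Ohannessian [1] treated heavy max-stable (Fréchet) envelopes, and showed that their ETAC-code is within a factor $O(\log n)$ of the minimax redundancy. Acharya et al. [5] obtained tight redundancy estimates by Poisson sampling. Ben-Hamou, Boucheron and Gassiat [6] then reduced the factor to $O(\log\log n)$.

The upper bound in [1] uses the envelope only through the inequality $\overline P\le\overline F$, where $F$ is the envelope distribution. The code is thus analyzed on the larger class of all sources stochastically dominated by $F$. The minimax redundancy of these classes, and adaptivity to them, do not seem to have been studied. We prove two results.

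**(Theorem 4).** *One code is adaptive, with constant one and a uniform remainder, over all classes that are closed downward in stochastic order.*

**(Theorem 5).** *For Fréchet tails, the cost of adaptivity has the order of the cube root of the minimax redundancy.*

The closest construction is that of Yang and Barron [7]. They code the counts independently with exponentially tilted distributions, using one tilt for frequent letters and another for rare ones. We need a whole monotone sequence of tilts, and capacity-achieving output laws in place of their maximized likelihoods. Theorem 4 resembles the sharp adaptivity of blockwise Stein estimators with respect to monotone oracles [9]. Normalizing a maximized likelihood inside each cell of a cover is a known device for logarithmic loss [10], [11]. The exponent $1/3$ comes from the entropy of monotone functions. It also appears, in the leading term, in the redundancy of monotone sources [8], and in the theory of random paths near a curved barrier [12].

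Section II introduces the classes and Section III the code. Section IV states the main results. Sections V and VI bound the minimax redundancy and the cost of adaptivity from below. Section VII analyzes the code. Technical proofs are in the appendices.

## II. Tail Classes

**Definition 1 (tail classes and lower classes).** The *tail class* of a distribution $F$ on $\mathbb N$ is $\Lambda[F]=\{P:\overline P\le\overline F\}$. A class $\Lambda$ is a *lower class* if $P\in\Lambda$ implies $\Lambda[P]\subset\Lambda$.

Tail classes are lower classes. So are the class of all sources on $\{0,\dots,k\}$ and the moment classes $\{P:\mathbb E_Pg\le1\}$ with $g$ non-decreasing. Arbitrary unions and intersections of lower classes are lower classes.

### A. The binomial channel with a cost

Fix $n$. For $\lambda\in[0,n]$, let $W_\lambda$ be the binomial law with $n$ trials and mean $\lambda$. For a prior $\pi$ on $[0,n]$, let $I(\pi)$ be the mutual information between $\lambda\sim\pi$ and $Y\sim W_\lambda$. For $\beta>0$ set
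$$\varphi(\beta)=\max_\pi\{I(\pi)-\beta\,\mathbb E_\pi\lambda\}.$$
Let $\pi_\beta$ be a maximizer. Its output law $q_\beta$ is unique, by strict concavity of entropy. The Kuhn–Tucker conditions read
$$D(W_\lambda,q_\beta)\le\varphi(\beta)+\beta\lambda\quad\text{for all }\lambda,\text{ with equality on the support of }\pi_\beta. \tag{1}$$
Let $\mu(\beta)$ and $v(\beta)$ be the first and second moments of $q_\beta$. The function $\varphi$ is convex, and uniqueness of $q_\beta$ gives $\varphi'=-\mu$.

**Lemma 1 (single-letter estimates).** *Uniformly in $n\ge1$ and $\beta\ge1/n$:*

*(i) if $\beta\le1$, then $\varphi(\beta)=\frac12\log(1/\beta)+O(1)$, $\mu(\beta)\asymp1/\beta$ and $v(\beta)\lesssim1/\beta^2$;*

*(ii) if $\beta\ge1$, then $e^{-\beta-3}/\beta\le\varphi(\beta)\le2e^{-\beta}$ and $\varphi(\beta+1)\asymp\varphi(\beta)\asymp\mu(\beta)\asymp v(\beta)$;*

*(iii) $\pi_\beta\{\beta\lambda\ge t\}\lesssim e^{-t/2}$ for all $t\ge0$.*

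For $0<x\le n$, let
$$c(x)=\min_{\beta\ge1/n}\{\varphi(\beta)+\beta x\},$$
and let $\beta(x)$ be the least minimizer. It is non-increasing in $x$. We put $\beta(0)=\infty$ and $c(0)=\varphi(\infty)=\infty\cdot0=0$.

We have $\mu(\beta(x))=\min(x,\mu(1/n))$ and $\mu(1/n)\asymp n$. Lemma 1 therefore gives, for $\beta=\beta(x)$,
$$\begin{gathered}\max(1,1/\beta)\asymp1+x,\qquad\min(1,\varphi(\beta))\asymp\min(1,x),\qquad v(\beta)\lesssim x(1+x),\\ c(x)\asymp\min(1,x)(1+|\log x|),\qquad c(x)\le\tfrac12\log(1+x)+O(1).\end{gathered}\tag{2}$$

### B. The convex minorant of the tail

Given $F$, let $t_k=n\overline F(k-1)$ for $k\ge1$. Call a non-negative sequence $(\lambda_j)_{j\ge1}$ *feasible* if $\sum_{j\ge k}\lambda_j\le t_k$ for all $k$. Thus $P\in\Lambda[F]$ exactly when $(nP(j))_{j\ge1}$ is feasible.

Let $(T_k)$ be the greatest convex minorant of $(t_k)$, and define
$$x_j=T_j-T_{j+1},\qquad\beta_j=\beta(x_j),\qquad V=V_n(F)=\sum_{j\ge1}c(x_j),\qquad\ell=\log(2+V).$$
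The sequence $(x_j)$ is feasible and non-increasing, so $x_j\le n/j$. We shall see that $V$ approximates $R_n^+(\Lambda[F])$.

**Lemma 2 (properties of the minorant).**

*(i) If $\lambda$ is feasible and $b\ge0$, then $\sum_{\beta_j>b}\beta_j\lambda_j\le\sum_{\beta_j>b}\beta_jx_j$. In particular,*
$$\sum_jc(\lambda_j)\le\sum_j\big(\varphi(\beta_j)+\beta_j\lambda_j\big)\le V.$$

*(ii) For every non-decreasing sequence $(\beta'_j)_{j\ge1}$ in $[1/n,\infty]$, with $\beta'_0=0$,*
$$V\le\sum_j\varphi(\beta'_j)+\sum_{k:t_k>0}(\beta'_k-\beta'_{k-1})t_k=\sum_j\big(\varphi(\beta'_j)+\beta'_j(t_j-t_{j+1})\big).$$
*Equality holds for $\beta'=\beta$.*

*(iii) For $M\ge1$,*
$$\sum_{j\ge M,\ T_j\ge M}\frac{x_j(1+x_j)}{(jx_j+T_j)^2}\lesssim\frac1M.$$

### C. Fréchet tail classes

Following [1], $F$ is *Fréchet* with index $\gamma>0$ if $\overline F$ is regularly varying with index $-1/\gamma$. Its threshold is
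$$m_n=\min\{k\ge1:n\overline F(k)\le k\}.$$
This sequence is regularly varying with index $\gamma/(1+\gamma)$ [1], and $t_{m_n}\sim m_n$. Let $B_i=[2^i,2^{i+1})$ and $\alpha_i=2^i\min(1,x_{2^i})$.

**Lemma 3 (Fréchet minorants).** *Let $F$ be Fréchet. Then $T_j\sim t_j$ and $x_j\sim t_j/(\gamma j)$ as $j\to\infty$, and these ratios do not depend on $n$. For $j\in B_i$ we have $x_j\asymp x_{2^i}$ and $\alpha_i\asymp\min(j,T_j)$. For each fixed $p>0$,*
$$\sum_{i\ge0}\alpha_i^p\,(1+|\log x_{2^i}|)\asymp m_n^p. \tag{3}$$
*In particular, $V_n(F)\asymp m_n$.*

Lemmas 1–3 are proved in Appendix B.

## III. The MT-Code

If $F$ were known, (1) and Lemma 2 would suggest coding $N_j$ with $q_{\beta_j}$. An adaptive code must pay for the unknown monotone sequence $(\beta_j)$. The *monotone tilting* (MT) code describes this sequence roughly and corrects the remaining error by an exponential tilt. It is built in four steps.

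**Tilted blocks.** For a finite interval $J$ of positive integers, $b\ge1/n$ and $\delta\ge0$, define a probability on the counts $(y_j)_{j\in J}$ by
$$\kappa_{J,b,\delta}(y)\ \propto\ \exp\Big(\delta\max_{k\ge1}\sum_{j\in J,\ j\ge k}(\mu(b)-y_j)\Big)\prod_{j\in J}q_b(y_j). \tag{4}$$
The maximum includes the empty sum.

**Scales.** Let $b_s=2^s$ for integers $s\le0$, and $b_s=s+1$ for $s\ge0$. When $b_s\ge1/n$, put
$$\Delta_s=[b_{s-1},b_s]\cap[1/n,\infty),\qquad\psi_s=\min(1,\varphi(b_s)).$$

We use the following theorem [13, Theorem 2.7.5]. For every probability $\nu$ on $\mathbb R$, the monotone functions $\mathbb R\to[0,1]$ are covered by $e^{O(1/\varepsilon)}$ brackets of $L^2(\nu)$-width at most $\varepsilon$, with a universal constant.

Given $s$ and a nonempty finite interval $J$, let $L=\lceil(|J|\psi_s)^{1/3}\rceil$. Cover the non-decreasing maps $J\to\Delta_s$ by $e^{O(L)}$ brackets of root-mean-square width at most $|\Delta_s|/L$. Replace the ends of each bracket by the infimum and supremum of the maps it contains, which makes them non-decreasing. Then round them outward to the grid that cuts $\Delta_s$ into $L$ equal parts. The width is now at most $3|\Delta_s|/L$.

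Each bracket cuts $J$ into at most $2L+1$ intervals $J'$ on which it equals a constant range $[b,b+\delta]$. Associate with the bracket the product of the corresponding $\kappa_{J',b,\delta}$. Let $\kappa_{J,s}$ be the uniform mixture of these products.

**Schedules.** A *schedule* is a finite list of integer triples $(s_i,u_i,w_i)$ such that $b_{s_i}\ge1/n$, $u_i,w_i\ge0$, and the endpoints $\tau_i=u_i2^{w_i}$ are non-decreasing. Set $\tau_0=0$. The schedule defines a product probability on count vectors. It uses $\kappa_{J,s_i}$ on each nonempty $J=(\tau_{i-1},\tau_i]$, and $q_{\beta_j^\circ}$ for each $j$ beyond the last endpoint, where
$$\beta_j^\circ=\log\big((j+2)\log^2(j+2)\big).$$
Lemma 1 gives $\sum_j\varphi(\beta_j^\circ)=O(1)$. Let $\kappa^*$ be the mixture of all schedules, with weights given by an Elias code that spends $O(\log(2+|z|))$ nats on an integer $z$.

**From counts to messages.** Given a probability $\kappa$ on count vectors, spread $\kappa(y)$ uniformly over the messages of length $n$ with counts $y$. Then mix over the transpositions of letters $0$ and $i$, for $i\ge0$, with weights $1/((i+1)(i+2))$. Normalize, and call the result $Q^\kappa$. The MT-code is $Q_n=Q^{\kappa^*}$.

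## IV. Main Results

The proofs below assemble the components established in Sections V–VII.

### A. Adaptivity to all lower classes

**Theorem 4 (uniform sharp adaptivity).** *Let $Q_n$ be the MT-code. There is a universal constant $C$ such that, for every $n$ and every lower class $\Lambda$ with $R=R_n^+(\Lambda)<\infty$,*
$$\mathrm{Cost}(Q_n,\Lambda)\le C(1+\sqrt R)\log(2+R).$$
*Conversely, for all large $n$ and every code $Q'_n$, some tail class $\Lambda$ satisfies $R_n^+(\Lambda)\le\log^2n$ and $\mathrm{Cost}(Q'_n,\Lambda)\ge C^{-1}\log n$.*

*Proof.* When $V<\infty$, Theorems 8 and 14 give
$$V-O\big((1+\sqrt V)\ell\big)\le R_n^+(\Lambda[F])\le R^+(Q_n,\Lambda[F])\le V+O\big((1+\sqrt V)\ell\big). \tag{5}$$
Hence $V\lesssim1+R_n^+(\Lambda[F])$, and the claim holds for $\Lambda[F]$.

When $V=\infty$, let $F_k$ be the law of $\min(X,k)$ for $X\sim F$. Lemma 2(i) gives $V_n(F_k)\ge\sum_{j\le k}c(x_j)\to\infty$. Since $\Lambda[F_k]\subset\Lambda[F]$, (5) shows that $R_n^+(\Lambda[F])=\infty$.

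For a lower class $\Lambda$ and $P\in\Lambda$, apply the bound to $\Lambda[P]$, whose minimax redundancy is at most $R$. The converse is Lemma 9. ∎

The class may depend on $n$. For instance, the same code is asymptotically minimax on all finite alphabets, whether their size is fixed, proportional to $n$, or much larger than $n$.

### B. The cost of adaptivity for Fréchet tails

**Theorem 5 (cube-root law).** *Let $F$ be Fréchet with index $\gamma$ and thresholds $m_n$.*

*(i) We have $R_n^+(\Lambda[F])\asymp m_n$, and the MT-code satisfies*
$$\mathrm{Cost}(Q_n,\Lambda[F])=O(m_n^{1/3}).$$

*(ii) There is $c_\gamma>0$, depending only on $\gamma$, with the following property. For every sequence of codes $(Q'_n)$ there is a distribution $G$ with $\overline G\sim\overline F$ such that*
$$\mathrm{Cost}(Q'_n,\Lambda[G])\ge c_\gamma m_n^{1/3}\quad\text{for infinitely many }n.$$

*Proof.* Part (i) follows from Lemma 3 and Theorems 8 and 14.

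For (ii), set $F_0=F$ and $k_0=1$, and apply Lemma 10 repeatedly. Step $i\ge1$ gives a length $n_i>n_{i-1}$, a distribution $F_i$ and a finitely supported $P_i\in\Lambda[F_i]$ with
$$D(P_i^{n_i},Q'_{n_i})\ge V_{n_i}(F_i)+2c_\gamma m_{n_i}^{1/3}.$$
By taking $n_i$ large, we ensure that $|\log(\overline F_i/\overline F_{i-1})|\le2^{-i-1}$, and that the two tails agree on $[0,k_{i-1}]$. They also agree at all large arguments, so every $F_i$ has the thresholds $m_n$ for large $n$.

Next choose $k_i>k_{i-1}$ beyond the support of $P_i$, and so large that $\sum_{k>k_i}(\beta_k-\beta_{k-1})t_k\le1$ for the pair $(n_i,F_i)$.

The tails $\overline F_i$ converge to a tail $\overline G\sim\overline F$. We have $\overline G=\overline F_i$ on $[0,k_i]$ and $\overline G\le2\overline F_i$ everywhere. Thus $P_i\in\Lambda[G]$, and Lemma 2(ii) gives $V_{n_i}(G)\le V_{n_i}(F_i)+1$. Finally, $R_n^+(\Lambda[G])\le V_n(G)+O(\log n)$ by Lemma 11. ∎

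If $f$ is an ultimately non-increasing Fréchet envelope with envelope distribution $F$, then $\Lambda(f)\subset\Lambda[F]$, and $R_n^+(\Lambda(f))\gtrsim m_n$ by [1]. So the MT-code is also within a constant factor of the minimax redundancy on these envelope classes.

Mixing over $n$ gives a code that does not use the message length, at an extra cost of $2\log(n+1)$. This does not affect Theorem 5. We make no claim of computational efficiency. We also leave open whether the logarithm in Theorem 4 is needed, and whether the cube-root law holds for pointwise envelopes.

## V. Minimax Redundancy of Tail Classes

Drawing the $\lambda_j$ independently from the $\pi_{\beta_j}$ respects the tail constraints only on average. We shall condition this prior, and the next lemma bounds the resulting loss.

**Lemma 6 (conditioned priors).** *Let $\Pi=\bigotimes_{j\in J}\pi_{\beta_j}$ for a finite set $J$ and arbitrary $\beta_j\in(0,\infty)$. Let $\lambda\sim\Pi(\cdot\mid A)$, and suppose that each $N_j$, $j\in J$, has law $W_{\lambda_j}$ given $\lambda$. Then*
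$$I(\lambda;N)\ge\mathbb E\sum_{j\in J}\big(\varphi(\beta_j)+\beta_j\lambda_j\big)+\log\Pi(A).$$

*Proof.* Let $g(\lambda,y)=\sum_j\log(W_{\lambda_j}(y_j)/q_{\beta_j}(y_j))$. For each fixed $y$ we have $\mathbb Ee^{g(\lambda,y)}\le1/\Pi(A)$. The Donsker–Varadhan inequality gives $I(\lambda;N)\ge\mathbb Eg(\lambda,N)+\log\Pi(A)$. Now use the equality case of (1). ∎

### A. Constructing the prior

Assume $V<\infty$. We make room for fluctuations by deleting a set $Z$ of positive indices and shifting the other indices down. Put
$$d_k=|Z\cap[1,k]|,\qquad\omega_k=\sum_{z\in Z}\min(x_z,x_k).$$
Given $(\lambda_j)_{j\notin Z}$, assign probability $\lambda_j/n$ to letter $j-d_j$, and the rest to letter $0$. This defines a source in $\Lambda[F]$ provided that
$$\sum_{j\ge k,\ j\notin Z}(\lambda_j-x_j)\le\omega_k\quad\text{for all }k\notin Z. \tag{6}$$
Indeed, (6) gives $\sum_{j\ge k,\,j\notin Z}\lambda_j\le T_k+d_kx_k\le T_{k-d_k}\le t_{k-d_k}$. In this section $N_j$ denotes the count of letter $j-d_j$.

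Let $C_0$ be a large universal constant and $M\ge C_0$. Split the indices outside $Z$ into three zones:

- the *head*, where $j\le M$;
- the *bulk* $\mathcal B$, where $j>M$ and $T_j>M$;
- the *far zone*, where $j>M$ and $T_j\le M$.

The bulk is finite. We assume that
$$\omega_j\ge C_0\,\ell\,(1+x_j)\quad\text{for all }j\in\mathcal B, \tag{7}$$
and we set $\Sigma=\sum_{j\in\mathcal B}x_j(1+x_j)/\omega_j^2$. The three zones are drawn independently.

**Head.** The $\lambda_j$ are independent and uniform on $[0,x_j]$.

**Bulk.** Here $x_j\le n/M\le\mu(1/n)$, so $\pi_{\beta_j}$ has mean $x_j$. Let $\Pi=\bigotimes_{\mathcal B}\pi_{\beta_j}$ and $u_j=C_1\ell\max(1,1/\beta_j)$. Lemma 1 gives $\varphi(\beta)\gtrsim e^{-2\max(1,\beta)}$. For a large universal $C_1$, Lemma 1(iii) then yields
$$\Pi\{\lambda_j>u_j\}\le\mathbb E[\beta_j\lambda_j;\lambda_j>u_j]\le O(e^{-\beta_ju_j/4})\le\frac{\varphi(\beta_j)}{2(2+V)}.$$
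These bounds sum to at most $1/2$.

First condition on $\lambda_j\le u_j$ for all $j\in\mathcal B$. The variables stay independent, and their new means $\bar x_j\le x_j$ satisfy $\sum_{\mathcal B}\beta_j(x_j-\bar x_j)\le1/2$. Put $\xi_j=\lambda_j-\bar x_j$. By (2) and (7), $\mathbb E\xi_j^2\lesssim x_j(1+x_j)$ and $|\xi_j|\le\omega_j/64$.

Then condition further on
$$\Big|\sum_{j\in\mathcal B,\ j\ge k}\xi_j\Big|\le\omega_k\quad\text{for all }k\in\mathcal B. \tag{8}$$
By Lemma 15, the whole conditioning event $A$ satisfies $-\log\Pi(A)\lesssim1+\Sigma$.

**Far zone.** Cut this zone, in increasing order, into groups $G_0,G_1,\dots$ of sizes $1,2,4,\dots$. If the zone is finite, the last group may be incomplete. Let $\nu_i=\sum_{j\in G_i}x_j$, so that $\sum_i\nu_i\le M$.

Let $r$ be the least power of two that is at least $M(2+V)$. For each nonempty $G_i$ with $2^{i-1}\ge r$, cut $G_{i-1}$ into $r$ equal parts. In each part, independently, give one uniformly chosen index the value $\lambda_j=\nu_i/r$. All other $\lambda_j$ in the zone are zero.

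In the far zone, mass is only discarded or moved down. In the head, $\lambda_j\le x_j$. Since $\omega$ is non-increasing, (8) therefore implies (6).

### B. Evaluating the Bayes redundancy

**Lemma 7.** *Under (7),*
$$R_n^+(\Lambda[F])\ge V-2\sum_{z\in Z}c(x_z)-O\big(M\log(M+V)+\Sigma\big).$$

*Proof.* Mutual information with $N$ is superadditive over independent parameters. We may therefore treat the zones, and the independent choices within a zone, separately.

*Head.* If $\lambda$ is uniform on $[0,x]$, then $\mathbb E(\lambda-Y)^2\le x/2$. The Gaussian bound on differential entropy gives
$$I(\lambda;Y)\ge\log x-\tfrac12\log(\pi ex)\ge\tfrac12\log x-2. \tag{9}$$
By (2), each head index contributes at least $c(x_j)-O(1)$.

*Bulk.* Let $k^-$ be the predecessor of $k$ in $\mathcal B$, with $\beta_{k^-}=0$ for the first index. Summation by parts and (8) give
$$-\sum_{\mathcal B}\beta_j\xi_j\le\sum_{z\in Z}\sum_{k\in\mathcal B}(\beta_k-\beta_{k^-})\min(x_z,\mu(\beta_k))\le\sum_{z\in Z}\int_0^\infty\min(x_z,\mu(\beta))\,d\beta.$$
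The last integral is at most $\beta_zx_z+\varphi(\beta_z)=c(x_z)$. By Lemma 6, the bulk contributes at least
$$\sum_{\mathcal B}c(x_j)-\sum_Zc(x_z)-O(1+\Sigma).$$

*Far zone.* Put $H=\sum_i\nu_i\,i\log2$. An index chosen in a part of $G_{i-1}$ is revealed by the sample with probability at least $(\nu_i/r)(1-M/r)$. The zone therefore contributes at least
$$(1-M/r)\sum_i\nu_i\log^+(2^{i-1}/r)\ge(1-M/r)\big(H-M\log(2r)\big).$$
On $G_i$, bound $c(x_j)$ by taking $\beta=\log(2^{i+2}(i+1)^2)$. With Lemma 1(ii) and $\log(i+1)\le i/r+\log r$, this gives
$$\sum_{\text{far}}c(x_j)\le1+(1+3/r)H+M\log(4r^2).$$
Since $r\ge M(2+V)$, the contribution is at least $\sum_{\text{far}}c(x_j)-O(M\log r)$. ∎

### C. Choosing the deleted indices

**Theorem 8 (minimax redundancy lower bound).** *If $V<\infty$, then $R_n^+(\Lambda[F])\ge V-O((1+\sqrt V)\ell)$. If $F$ is Fréchet, then $R_n^+(\Lambda[F])\ge V-O(m_n^{1/3})$.*

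*Proof.* For the first claim we may assume that $V$ is large. Take $M=\sqrt V$ and $h=\lfloor M/(2C_0\ell)\rfloor$, and let $Z$ be the positive multiples of $h$. Since $c(x_j)$ is non-increasing, $\sum_Zc(x_z)\le V/h\lesssim\sqrt V\ell$. For $j\in\mathcal B$ we have $j\ge2h$, so
$$\omega_j\ge\frac1h\sum_{k\ge h}\min(x_k,x_j)\ge\frac{jx_j+T_j}{2h}\ge C_0\ell(1+x_j).$$
Lemma 2(iii) gives $\Sigma\lesssim h^2/M\le\sqrt V$. Apply Lemma 7.

For the second claim take $M=\log^4n$. Delete from each $B_i$ its first $\lceil2^i\min(1,\alpha_i^{-2/3})\rceil$ indices. The number inside the ceiling is at least one, so (2) and (3) give
$$\sum_Zc(x_z)\lesssim\sum_i\alpha_i^{1/3}(1+|\log x_{2^i}|)\lesssim m_n^{1/3}.$$
For $j\in\mathcal B\cap B_i$, Lemma 3 gives $\alpha_i\gtrsim M$, and for large $n$
$$\omega_j\ge2^i\alpha_i^{-2/3}x_j\asymp\alpha_i^{1/3}(1+x_j).$$
As $\ell\lesssim\log n$, condition (7) holds for large $n$. Moreover $\Sigma\lesssim\sum_i\alpha_i^{1/3}\lesssim m_n^{1/3}$. Apply Lemma 7 again. ∎

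## VI. Lower Bounds on the Cost of Adaptivity

We hide a message $\theta$, uniform on $\{0,1\}^L$, in a non-increasing sequence $(x_j^\theta)$. Put $\beta_j^\theta=\beta(x_j^\theta)$.

On a finite interval $J$, draw $\lambda$ from $\bigotimes_J\pi_{\beta_j^\theta}$ conditioned on an event $A_\theta$. We require that $A_\theta$ have probability at least $1/2$, and that $\sum_J\lambda_j\le n$ on it. Let $P(j)=\lambda_j/n$ on $J$, with the remaining mass at $0$. The chain rule and Lemma 6 give, for every code $Q'_n$,
$$\mathbb E\Big[D(P^n,Q'_n)-\sum_{j\in J}\big(\varphi(\beta_j^\theta)+\beta_j^\theta\lambda_j\big)\Big]\ge I(\theta;N)-\log2. \tag{10}$$

The tail class is chosen *after* $P$ is drawn, in such a way that the subtracted sum nearly bounds its minimax redundancy. The information about $\theta$ is then a cost of adaptivity.

### A. Geometric tails

**Lemma 9.** *The converse part of Theorem 4 holds.*

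*Proof.* Let $K$ be a large constant, $L=\lfloor\log n/(2\log K)\rfloor$ and $J=[1,L]$. Put $x_j^\theta=K^{2(L-j)+\theta_j}$ on $J$, and $x_j^\theta=0$ beyond. Then $\sum_jx_j^\theta\le2n/K\le\mu(1/n)$. By Markov's inequality, $A_\theta=\{\sum_J\lambda_j\le n\}$ has probability at least $1-2/K$.

Consider the event $N_j\ge K^{2(L-j)+1}/2$. Given $\theta_j=0$, its probability is at most $4/K$ by Markov's inequality. Given $\theta_j=1$, the Paley–Zygmund inequality and (2) bound it below by $c_0-2/K$, for a universal $c_0>0$. For large $K$ it follows that $I(\theta;N)\ge\sum_jI(\theta_j;N_j)\gtrsim L$.

By Lemma 2(ii), the sum in (10) is at least $V_n(P)$. Also $V_n(P)\lesssim\log^2n$ by (2), so Lemma 11 gives $R_n^+(\Lambda[P])\le V_n(P)+O(\log\log n)$. Hence some realization of $P$ has $\mathrm{Cost}(Q'_n,\Lambda[P])\gtrsim\log n$.

Coding the $L$ counts uniformly shows that $R_n^+(\Lambda[P])\le L\log(n+1)\le\log^2n$. ∎

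### B. Fréchet tails

**Lemma 10 (hidden perturbations).** *Let $F$ be Fréchet with index $\gamma$, and let $\varepsilon>0$ and $k_0\ge1$. For all large $n$ and every $Q'_n$, there are a distribution $F'$ and a finitely supported $P\in\Lambda[F']$ such that*
$$D(P^n,Q'_n)\ge V_n(F')+2c_\gamma m_n^{1/3}.$$
*Moreover $|\log(\overline{F'}/\overline F)|\le\varepsilon$, and the two tails agree on $[0,k_0]$ and at all large arguments.*

*Proof.* Write $m=m_n$ and $g(u)=u^{-1-1/\gamma}/\gamma$. By Lemma 3, $x_{\lfloor um\rfloor}\to g(u)$ uniformly on $[1,2]$.

*The message.* Let $h=\lceil Km^{2/3}\rceil$, where $K$ depends only on $\gamma$ and is chosen below. Put $L=\lfloor m/h\rfloor$ and $g_i=g(1+ih/m)$. Define cells $\Gamma_i=(m+(i-1)h,\,m+ih]$ for $1\le i\le L$, and set
$$x_j^\theta=\begin{cases}\max(x_j,g_0)&j\le m,\\ g_{i-\theta_i}&j\in\Gamma_i,\\ \min(x_j,g_L)&j>m+Lh.\end{cases}$$
This sequence is non-increasing, and $x_j^\theta/x_j\to1$ uniformly in $j$ and $\theta$.

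Let $J=[j_0,j_1]$, with $j_0=\lceil m^{1/4}\rceil$ and $j_1=\max\{j:t_j\ge m^{1/4}\}$. For large $n$, $J$ contains the cells, $x^\theta=x$ outside $J$, and $x_j^\theta\le\mu(1/n)$ on $J$. Let $A_\theta$ be the event
$$\Big|\sum_{j=k}^{j_1}(\lambda_j-x_j^\theta)\Big|\le m^{-1/10}t_k\quad\text{for all }k\in J.$$
Since $t_j\asymp jx_j+T_j$, the Hájek–Rényi inequality and Lemma 2(iii) bound the probability of its complement by
$$m^{1/5}\sum_{j\in J}\frac{\operatorname{Var}\lambda_j}{t_j^2}\lesssim m^{1/5-1/4}\to0.$$

*The class.* Define $F'$ through $t'_k=n\overline{F'}(k-1)$, where
$$t'_k=\begin{cases}t_k&k>j_1,\\ t_{j_1+1}+\sum_{j=k}^{j_1}\lambda_j&k\in J,\\ \max(t_k,t'_{j_0})&k<j_0.\end{cases}$$
On $A_\theta$ we have $t'_k/t_k\to1$ uniformly in $k$, because $T_k\sim t_k$. In particular $t'_{j_0}=o(n)$. So for large $n$, both $P$ and $F'$ are distributions, $P\in\Lambda[F']$, and $\overline{F'}$ has the stated properties.

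Apply Lemma 2(ii) to $F'$ with the sequence $\beta^\theta$. The indices in $J$ give exactly the sum in (10). Since $t'_{2^i}\lesssim2^ix_{2^i}$, the indices in $B_i\setminus J$ contribute $O(\alpha_i(1+|\log x_{2^i}|))$. If this set is nonempty, then $\alpha_i\lesssim m^{1/4}$. By (3) with $p=1/15$, these contributions total $O(m^{7/30}m^{1/15})=O(m^{3/10})$. Hence
$$\mathbb E\big[D(P^n,Q'_n)-V_n(F')\big]\ge I(\theta;N)-O(m^{3/10}).$$

*Decoding.* In this paragraph, constants depend only on $\gamma$. Given $\lambda$, the count $Y_i=\sum_{j\in\Gamma_i}N_j$ is binomial with mean $\sum_{\Gamma_i}\lambda_j$. Conditioning on $A_\theta$ at most doubles the expectation of a non-negative variable, so (2) gives
$$\mathbb E\big[(Y_i-hg_{i-\theta_i})^2\mid\theta\big]\lesssim h.$$
The two possible centers differ by $h(g_{i-1}-g_i)\gtrsim h^2/m$. By Chebyshev's inequality, $\theta_i$ can be decoded with error probability $O(m^2/h^3)=O(K^{-3})$.

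Choose $K$ so that this probability is at most $1/10$. Fano's inequality then gives $I(\theta;N)\ge\sum_iI(\theta_i;Y_i)\ge L/3$. The lemma follows with $c_\gamma=1/(8K)$. ∎

## VII. Analysis of the MT-Code

For a source $P$, put $\lambda_j=nP(j)$ and
$$\rho(P,\kappa)=\mathbb E_P\log\frac{\prod_{j\ge1}W_{\lambda_j}(N_j)}{\kappa(N)}.$$
Giving $\kappa$ weight $w$ in a mixture increases $\rho$ by at most $\log(1/w)$. Also, $\rho$ is additive over the factors of a product $\kappa$. Infinite products cause no difficulty, because the negative part of $\log(W_\lambda/q_\beta)$ has mean at most $\lambda+\varphi(\beta)$.

### A. Codelength of the message given the counts

**Lemma 11.** *If $V<\infty$, then for every $\kappa$,*
$$R^+(Q^\kappa,\Lambda[F])\le\sup_{P\in\Lambda[F]}\rho(P,\kappa)+O(\ell).$$
*In particular, $R_n^+(\Lambda[F])\le V+O(\ell)$.*

*Proof.* Let $P_N$ be the law of $N$. Before mixing over transpositions, the redundancy is
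$$D(P_N,\kappa)=\rho(P,\kappa)+D\big(P_N,\textstyle\bigotimes_jW_{\lambda_j}\big).$$
The last term can only increase if the marginals $W_{\lambda_j}$ are replaced by Poisson laws $\mathrm{Poi}_{\lambda_j}$. The likelihood ratio of $P_N$ with respect to that Poisson product is $\mathrm{Poi}_{\lambda_0}(N_0)/\mathrm{Poi}_n(n)$. By Stirling's formula, the term is at most
$$\tfrac12\log\min(n,1/P(0))+O(1).$$

Let $k$ be the least integer with $\overline P(k)\le1/2$. If $k\ge1$, the sequence equal to $n/(2k)$ on $[1,k]$ and zero beyond is feasible. So $V\gtrsim\min(k,n)$, by Lemma 2(i) and (2).

If $k>n$, then $\log n\lesssim\ell$ and no transposition is needed. If $k\le n$, exchange $0$ with a most probable letter in $\{0,\dots,k\}$. The new source still lies in $\Lambda[F]$, and it gives letter $0$ probability at least $1/(2k+2)$. The total loss is $O(\log(k+2))=O(\ell)$.

For the last claim take $\kappa=\bigotimes_jq_{\beta_j}$, where $q_\infty$ is the point mass at $0$, and use (1) and Lemma 2(i). ∎

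### B. Codelength on one scale

**Lemma 12.** *For every source and every non-decreasing map $\beta':J\to\Delta_s$, the contribution of $\kappa_{J,s}$ to $\rho$ is at most*
$$\sum_{j\in J}\big(\varphi(\beta'_j)+\beta'_j\lambda_j\big)+O\big(1+(|J|\psi_s)^{1/3}\big).$$

*Proof.* Choose a bracket containing $\beta'$, at a cost $O(L)$. Consider one of its intervals $J'$, with range $[b,b+\delta]$.

If $Y\sim q_b$, then $Y\ge0$ implies $\mathbb Ee^{\delta(\mu(b)-Y)}\le e^{\delta^2v(b)/2}$. Apply Doob's $L^2$ inequality to the exponential of $\delta/2$ times the partial sums in (4). It shows that the normalizing constant is at most $4\exp(|J'|\delta^2v(b)/2)$.

By summation by parts, the exponent in (4) is at least $\sum_{J'}(\beta'_j-b)(\mu(b)-y_j)$. By (1), the interval therefore contributes at most
$$\sum_{j\in J'}\big(\varphi(b)-(\beta'_j-b)\mu(b)+\beta'_j\lambda_j\big)+\log4+\tfrac12|J'|\delta^2v(b).$$
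Convexity gives $\varphi(b)-(\beta'_j-b)\mu(b)\le\varphi(\beta'_j)$.

Lemma 1 gives $|\Delta_s|^2v(b)\lesssim\psi_s$ for $b\in\Delta_s$. The last two terms thus sum over the intervals to $O(L+|J|\psi_s/L^2)=O(L)$. ∎

### C. Total codelength

Let $E_s=\{j:b_{s-1}<\beta_j\le b_s\}$ and $a_s=|E_s|\psi_s$. For $j\in E_s$, Lemma 1 gives
$$\psi_s\asymp\min(1,x_j),\qquad1+|s|\asymp1+|\log x_j|. \tag{11}$$
By (2), it follows that $\sum_sa_s(1+|s|)\asymp V$.

**Lemma 13.** *Let $V<\infty$ and let $S\ge1$ be an integer. Put $\mathcal S=\{s\le S:E_s\ne\varnothing\}$ and $V_{>S}=\sum_{\beta_j>b_S}c(x_j)$. Then*
$$R^+(Q_n,\Lambda[F])\le V+O\Big(\sum_{s\in\mathcal S}a_s^{1/3}+\big(1+|\mathcal S|+V_{>S}/S\big)\log(2+V+S)\Big).$$

*Proof.* We exhibit a good schedule. For $s\in\mathcal S$ let $\tau_s=\max E_s$, so that $\tau_s\varphi(b_s)\le V$. Round $\tau_s$ up to the least number $\tau'_s=u2^w$ with $u\le2\lceil2+V\rceil$. Then $\tau'_s-\tau_s\le\tau_s/(2+V)$, whence
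$$(\tau'_s-\tau_s)\varphi(b_s)\le1. \tag{12}$$
We have $|s|\lesssim V+S$ and, by Lemma 1(ii), $\log\tau'_s\lesssim\ell+S$. Describing the schedule with scales $s\in\mathcal S$ and endpoints $\tau'_s$ thus costs $O((1+|\mathcal S|)\log(2+V+S))$.

Fix $P\in\Lambda[F]$. On the interval $J$ assigned to scale $s$, the sequence $\beta'_j=\min(\beta_j,b_s)$ is non-decreasing with values in $\Delta_s$. It differs from $\beta_j$ only on $(\tau_s,\tau'_s]$. By (12) we have $|J|\psi_s\le a_s+1$. Lemma 12 and (12) then bound the contribution of $J$ by
$$\sum_{j\in J}\big(\varphi(\beta_j)+\beta_j\lambda_j\big)+O(1+a_s^{1/3}).$$

Beyond the last endpoint we have $\beta_j>S+1$. If $\beta_j=\infty$, then $\lambda_j=0$. Otherwise $j\varphi(\beta_j)\le V$ and Lemma 1(ii) give $j\le V\beta_je^{\beta_j+3}$. Hence
$$\beta_j^\circ-\beta_j\lesssim\ell+\log\beta_j\lesssim\beta_j\log(2+V+S)/S.$$
By Lemma 2(i), these indices contribute at most the sum of their $\beta_j\lambda_j$, plus $O(1+V_{>S}\log(2+V+S)/S)$.

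Add the contributions, and apply Lemma 2(i) and Lemma 11. ∎

**Theorem 14 (redundancy of the MT-code).** *If $V<\infty$, then $R^+(Q_n,\Lambda[F])\le V+O((1+\sqrt V)\ell)$. If $F$ is Fréchet, then $R^+(Q_n,\Lambda[F])\le V+O(m_n^{1/3})$.*

*Proof.* First take $S=1+\lfloor\sqrt V\rfloor$. A nonempty $E_s$ with $s\le0$ has $a_s\gtrsim1$, so there are $O(\sqrt V)$ such scales. Thus $|\mathcal S|\lesssim1+\sqrt V$. Hölder's inequality gives
$$\sum_{\mathcal S}a_s^{1/3}\le\Big(\sum_{\mathcal S}a_s(1+|s|)\Big)^{1/3}\Big(\sum_{\mathcal S}(1+|s|)^{-1/2}\Big)^{2/3}\lesssim(V|\mathcal S|)^{1/3}\lesssim1+\sqrt V.$$
Lemma 13 proves the first claim.

For Fréchet $F$, take $S=\lceil K\log n\rceil$, so that $|\mathcal S|=O(\log n)$. If $\beta_j>b_S$, then $x_j\lesssim n^{-K}$. Since $\overline F$ lies between two negative powers, we can choose $K$ so that every $B_i$ containing such a $j$ has $\alpha_i\lesssim1/n$. Then (3) with $p=1/2$ gives $V_{>S}=O(1)$.

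By (11), $B_i$ meets $O(1+|\log x_{2^i}|)$ of the sets $E_s$, and contributes $O(\alpha_i)$ to each corresponding $a_s$. Subadditivity of the cube root and (3) give
$$\sum_sa_s^{1/3}\lesssim\sum_i\alpha_i^{1/3}(1+|\log x_{2^i}|)\lesssim m_n^{1/3}.$$
The remaining terms in Lemma 13 are $O(\log^2n)$. ∎

## Appendix A. A Small-Deviation Bound

Estimates of the following kind are classical. We prove the form we need.

**Lemma 15.** *Let $\xi_1,\dots,\xi_K$ be independent and centered, with $|\xi_j|\le w_j$ and $w_1\ge\dots\ge w_K>0$. Then*
$$\mathbb P\Big\{\Big|\sum_{j\ge k}\xi_j\Big|\le64w_k\text{ for all }k\Big\}\ge\exp\Big(-4\sum_j\mathbb E\xi_j^2/w_j^2\Big).$$

*Proof.* Suppose first that all $w_j$ equal $w$. Reading from the right, cut the variables into groups with total variance $\sigma^2\in[w^2,2w^2]$, and a last group with variance below $w^2$.

The sum $X$ of a full group satisfies $\mathbb EX^4\le3\sigma^4+w^2\sigma^2\le4\sigma^4$. By the Cauchy–Schwarz and Hölder inequalities, each sign of $X$ has probability at least
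$$\frac{(\mathbb E|X|)^2}{4\sigma^2}\ge\frac{\sigma^4}{4\mathbb EX^4}\ge\frac1{16}.$$
By Kolmogorov's inequality, the partial sums of the group leave $[-8w,8w]$ with probability at most $\sigma^2/(64w^2)\le1/32$.

So with probability at least $1/32$ they stay in this interval, and $X$ has the sign opposite to the sum of the preceding groups. For the last group, use Kolmogorov's inequality alone. On these events all partial sums stay within $16w$. The probability is at least $\exp(-4\sum_j\mathbb E\xi_j^2/w^2)$.

In general, round each $w_j$ up to a power of two and apply this bound to each level independently. The resulting widths sum geometrically to at most $64w_k$. ∎

## Appendix B. Proofs of Lemmas in the Main Text

### Proof of Lemma 1

The two-point prior and the argument for a support point at zero are adapted from work on the Poisson channel [14], [15]. The tilted maximized likelihood is as in [7].

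*Upper bounds on $\varphi$.* Let $\widehat W(y)=\max_\lambda W_\lambda(y)$. Comparison with the output law proportional to $\widehat W(y)e^{-\beta y}$ gives, for all $\beta>0$,
$$\varphi(\beta)\le\log\sum_y\widehat W(y)e^{-\beta y}.$$
Since $\widehat W\le1$, this is at most $2e^{-\beta}$ for $\beta\ge1$. Stirling's formula gives $\widehat W(y)\lesssim(1+y)^{-1/2}+(1+n-y)^{-1/2}$. By rearrangement, the sum is $O(\beta^{-1/2})$ for $0<\beta\le1$.

*Lower bounds on $\varphi$.* For $1/n\le\beta\le1$, use (9) with $x=1/\beta$. For $\beta\ge1$, let $\lambda=1/\beta$ with probability $w=e^{-\beta-3}$, and $\lambda=0$ otherwise. A positive output reveals $\lambda$, so
$$I(\pi)-\beta\mathbb E\lambda\ge\frac w\beta\Big[\Big(1-\frac1{2\beta}\Big)(\beta+3)-\beta\Big]\ge\frac w\beta.$$

*Part (iii).* Let $A=\{\beta\lambda\ge t\}$ have positive probability, and let $\pi'=\pi_\beta(\cdot\mid A)$. Its output law satisfies $q'\le q_\beta/\pi_\beta(A)$. By (1),
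$$\varphi(\beta)+\beta\mathbb E_{\pi'}\lambda=I(\pi')+D(q',q_\beta)\le\varphi(\beta/2)+\tfrac\beta2\mathbb E_{\pi'}\lambda-\log\pi_\beta(A).$$
The bounds above show that $\varphi(\beta/2)-\varphi(\beta)=O(1)$, which proves (iii).

*Moments for $\beta\ge1$.* The support of $\pi_\beta$ contains $0$. Otherwise, let $p_0\in(0,1)$ be the least value of $p=\lambda/n$ on the support, and replace $p$ by $(p-p_0)/(1-p_0)$. This lowers the cost. It does not lower the information, since turning each failure into a success with probability $p_0$ recovers the original channel. This contradicts optimality.

So (1) gives $\varphi(\beta)=-\log q_\beta(0)\asymp q_\beta\{Y>0\}$, and $q_\beta\{Y>0\}\le\mu(\beta)\le v(\beta)$. Conversely, by (iii),
$$v(\beta)\le\mathbb E(\lambda+\lambda^2)\lesssim\mathbb E\min(\lambda,1)+\mathbb E[\lambda^2;\lambda>4]\lesssim q_\beta\{Y>0\}+e^{-2\beta}\lesssim\varphi(\beta).$$
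In particular $(\log\varphi)'=-\mu/\varphi$ is bounded on $[1,\infty)$, so $\varphi(\beta+1)\asymp\varphi(\beta)$.

*Moments for $\beta\le1$.* The upper bounds follow from (iii). Let $K$ be a large constant. If $K\beta\le1$, convexity gives $\mu(\beta)\ge(\varphi(\beta)-\varphi(K\beta))/(K\beta)\gtrsim1/\beta$. Otherwise $\mu(\beta)\ge\mu(1)\gtrsim1\asymp1/\beta$. ∎

### Proof of Lemma 2

The minorant touches $(t_k)$ at $k=1$ and wherever $x_{k-1}>x_k$. So the non-decreasing sequence $\beta_j\mathbf 1\{\beta_j>b\}$ jumps only at indices $k$ with $T_k=t_k$. If it jumps to $\infty$ at $k$, then $t_k=0$, and all terms from $k$ on vanish. Summation by parts gives (i).

For (ii), use $c(x_j)\le\varphi(\beta'_j)+\beta'_jx_j$, sum by parts, and use $T_k\le t_k$. Both steps are equalities when $\beta'=\beta$.

For (iii), each term is at most $x_j/T_j^2+1/j^2$. When $T_j\ge M$ we have $x_j/T_j^2\le\int_{T_{j+1}}^{T_j}\max(t,M)^{-2}dt$, and these integrals sum to at most $2/M$. ∎

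### Proof of Lemma 3

The sequences $t$, $T$ and $x$ are proportional to $n$, so their ratios do not depend on $n$. The smooth variation theorem [16, Theorem 1.8.2] provides a function $g(k)\sim t_k/n$ that is eventually convex and decreasing, with $-kg'(k)\sim g(k)/\gamma$.

Given $\varepsilon>0$, choose $k_0$ beyond which $g$ is convex and $t_k/n\ge(1-\varepsilon)g(k)$. For a large $k_1$, replace $g$ on $[1,k_1]$ by its tangent at $k_1$. The tangent lies below $g$ on $[k_0,k_1]$. Its values are $O(g(k_1))$, hence below $t_{k_0}/n$. So $(1-\varepsilon)n$ times the modified function is a convex minorant of $(t_k)$, and $T_k\sim t_k$.

The monotone density theorem [16, Section 1.7] now gives $x_j\sim t_j/(\gamma j)$. All $x_j$ are positive, so $x_j\asymp t_j/j$ for every $j\ge1$. This yields the comparisons on $B_i$.

Write $2^i=m_n2^d$, with $d$ real. Since $t_{m_n}\asymp m_n$, Potter's inequalities [16, Theorem 1.5.6] give
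$$\alpha_i\lesssim m_n2^{-\eta|d|},\qquad|\log x_{2^i}|\lesssim1+|d|,$$
with $\eta=\min(1,1/(2\gamma))$. Summing gives the upper bound in (3). The block containing $m_n$ gives the lower bound. Taking $p=1$ and using (2), we obtain $V\asymp m_n$. ∎

## References

[1] S. Boucheron, E. Gassiat and M. I. Ohannessian, "About adaptive coding on countable alphabets: max-stable envelope classes," arXiv:1402.6305.

[2] S. Boucheron, A. Garivier and E. Gassiat, "Coding on countably infinite alphabets," arXiv:0801.2456.

[3] D. Bontemps, "Universal coding on infinite alphabets: exponentially decreasing envelopes," arXiv:0806.0562.

[4] D. Bontemps, S. Boucheron and E. Gassiat, "About adaptive coding on countable alphabets," arXiv:1202.0258.

[5] J. Acharya, A. Jafarpour, A. Orlitsky and A. T. Suresh, "Universal compression of envelope classes: tight characterization via Poisson sampling," arXiv:1405.7460.

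[6] A. Ben-Hamou, S. Boucheron and E. Gassiat, "Pattern coding meets censoring: (almost) adaptive coding on countable alphabets," arXiv:1608.08367.

[7] X. Yang and A. R. Barron, "Large alphabet compression and predictive distributions through Poissonization and tilting," arXiv:1401.3760.

[8] G. I. Shamir, "Universal source coding for monotonic and fast decaying monotonic distributions," arXiv:0704.0838.

[9] L. Cavalier and A. B. Tsybakov, "Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation," *Math. Methods Statist.*, 2001.

[10] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors," *Machine Learning*, 2001.

[11] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279.

[12] P. L. Ferrari and H. Spohn, "Constrained Brownian motion: fluctuations away from circular and parabolic barriers," *Ann. Probab.*, 2005.

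[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[14] L. Wang and G. W. Wornell, "A refined analysis of the Poisson channel in the high-photon-efficiency regime," *IEEE Trans. Inform. Theory*, 2014.

[15] J. Cao, S. Hranilovic and J. Chen, "Capacity-achieving distributions for the discrete-time Poisson channel, Part I," *IEEE Trans. Commun.*, 2014.

[16] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1989.
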